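# THE COST OF AN UNKNOWN SLOPE FUNCTION IN STOCHASTIC APPROXIMATION WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

An experimenter sees a covariate $s_t$, chooses a level $x_t$, and observes $M(x_t,s_t)$ with an $N(0,\sigma^2)$ error. The covariates are i.i.d., and the root of $M(\cdot,s)$ is a linear combination, with bounded coefficients, of $k$ known bounded functions of $s$. The function $M(\cdot,s)$ is smooth at its root and lies between lines of slopes $0<a<b$. Its slope $F(s)$ at the root is known only to belong to a class $\mathscr F$. For every $\mathscr F$ we show that the minimax value of $E\sum_1^nM(x_t,s_t)^2$ is asymptotic to $\kappa(\mathscr F)\sigma^2\log n$, and we give a formula for $\kappa$. It equals $k$, the value for known $F$, exactly when $\mathscr F$ is totally bounded in a weighted $L^2$ norm. For unrestricted slopes and nonatomic covariates it equals $k(a+b)^2/(4ab)$. We also bound the excess over $k\sigma^2\log n$ above and below, uniformly in $\mathscr F$. A class growing with $n$ is free to first order exactly when its metric entropy at every fixed scale is $o(\log n)$.

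*AMS subject classifications.* Primary 62L20; secondary 62C20, 93E35.

*Key words and phrases.* Stochastic approximation, process control, minimax cost, metric entropy, weak compactness.

**1. Introduction.** Ruppert (1981) studied a process whose expected output $M(x,s)$ depends on a controlled level $x$ and an observed covariate $s$. For instance, $x$ may be a dose and $s$ a description of the patient. The output is to be held at 0. Suppose that the correct level is $\beta'U(s)$, where $U$ is known and $\beta\in R^k$ is not. Ruppert's procedures use $x_t=\beta_t'U(s_t)$, observe the output $Y_t$, and, in their fastest form, set

$$\beta_{t+1}=\beta_t-t^{-1}h(s_t)Y_tDU(s_t).\tag{1.1}$$

Let $F(s)$ be the slope of $M(\cdot,s)$ at its root. He showed that the best choice is $h=F$ and $D=(EF^2UU')^{-1}$. The asymptotic variance of $t^{1/2}M(x_t,s_t)$ is then $k\sigma^2$, which corresponds to a cumulative squared output error of $k\sigma^2\log n$.

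This choice requires a whole function, the sensitivity of every kind of patient. We ask how much must be known about that function for the cost $k\sigma^2\log n$ to be guaranteed, and what the cost is when less is known.

Earlier results suggest that ignorance should be free. Without covariates, (1.1) is the process of Robbins and Monro (1951), and Lai and Robbins (1979) attained the cost $\sigma^2\log n$ with an unknown slope. For self-tuning regulators with zero reference, Liu (2026) showed that an unknown scalar gain leaves the constant in the logarithm law of Guo (1995) unchanged. In heteroscedastic regression, an entire weight function can be estimated without first order loss (Carroll, 1982; Robinson, 1987).

Here, however, information about $F$ comes only from levels that miss the root, and these are what the experimenter pays for. A procedure of logarithmic cost has, in effect, about $\log n$ observations on $F$. Liu (2026) establishes this logarithmic growth of information for a scalar gain. For a slope function it can change the leading constant.

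Section 3 has two theorems, both for an arbitrary class of slope functions. Theorem 3.1 determines the excess of the minimax cost over $k\sigma^2\log n$, up to a constant factor and an additive constant. Theorem 3.2 gives the exact coefficient of $\log n$, which measures how far the class is from being compact. Section 4 treats particular classes. With uniform covariates on $[0,1]^d$ and $|U|$ bounded away from 0, slopes of Hölder smoothness $\alpha$ add a term of exact order $(\log n)^{d/(2\alpha+d)}$. By contrast, a single unknown and unbounded frequency raises the leading constant.

We assume throughout that the errors are normal with known variance, that the covariates are i.i.d. with known distribution, and that the linear model for the root is correct. Procedures may depend on the horizon $n$.

Several tools are borrowed. Our procedure uses exponential weights (Vovk, 1990) and chooses its level so that a mixture of bets cancels, as in defensive forecasting (Vovk, Takemura and Shafer, 2005). The measure of complexity in Theorem 3.1 and the first step of Lemma 3.2 follow Haussler and Opper (1997), who treated i.i.d. observations. The van Trees inequality was used to bound cumulative costs by Keskin and Zeevi (2014), among others.

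**2. Assumptions and notation.** A prime denotes transposition and $|\cdot|$ is the Euclidean norm. Fix $0<a<b$, $K\ge0$ and $\sigma>0$.

ASSUMPTIONS.

A1. The probability space $(S,\mathscr S,\mu)$ is countably generated. The function $U:S\to R^k$ is measurable, $|U|\le1$, and $\int UU'\,d\mu$ is positive definite.

A2. The variables $s_1,\varepsilon_1,s_2,\varepsilon_2,\dots$ are independent, $s_t$ has law $\mu$, and $\varepsilon_t$ is $N(0,\sigma^2)$. The output is $Y_t=M(x_t,s_t)+\varepsilon_t$. The data $\mathscr D_t$ consist of $(s_i,Y_i)_{i\le t}$ and an independent randomizing variable. A *procedure* chooses $x_t\in R$ as a measurable function of $\mathscr D_{t-1}$ and $s_t$.

Let $\mathscr K$ be the set of all measurable functions from $S$ to $[a,b]$, and let $\mathscr F$ be a nonempty subset of $\mathscr K$.

A3. The function $M$ is measurable. There are $\beta\in R^k$ with $|\beta|\le1$ and $F\in\mathscr F$ such that, for all $x$ and $s$, with $e=x-\beta'U(s)$,

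$$ae^2\le eM(x,s)\le be^2,\qquad |M(x,s)-F(s)e|\le Ke^2 .$$

Write $U_t=U(s_t)$, $e_t=x_t-\beta'U_t$, $M_t=M(x_t,s_t)$ and $Q_t=\sum_{i\le t}e_i^2$. The *cost* and the *minimax cost* are

$$R_n(M)=E\sum_{t=1}^nM_t^2,\qquad R_n^*(\mathscr F)=\inf\sup R_n(M).$$

The infimum is over procedures, and the supremum is over all $M$ satisfying A3.

For bounded measurable $G$ put

$$A(G)=\int G^2UU'\,d\mu,\qquad \|G\|^2=\operatorname{tr}A(G).$$

Let $\rightharpoonup$ denote weak convergence in $L^2(\mu)$. Define

$$\kappa(\mathscr F)=\sup\Big\{\limsup_{j\to\infty}\operatorname{tr}\big(A(F_j)A(H)^{-1}\big):\ F_j\in\mathscr F,\ F_j\rightharpoonup H\Big\}.\tag{2.1}$$

The limit $H$ lies in $\mathscr K$, but it need not lie in $\mathscr F$. For $\tau\ge0$ define

$$\mathscr E_\tau(\nu)=\iint e^{-\tau\|F-G\|^2}d\nu(F)\,d\nu(G),\qquad \Lambda(\tau,\mathscr F)=-\log\inf_\nu\mathscr E_\tau(\nu),$$

where $\nu$ ranges over the finitely supported distributions on $\mathscr F$.

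Let $N(\delta,\mathscr F)\le\infty$ be the largest size of a subset of $\mathscr F$ whose mutual distances exceed $\delta$. Then

$$\min\{\log N(\delta,\mathscr F),\,\tau\delta^2\}-\log2\le\Lambda(\tau,\mathscr F)\le\log N(\delta,\mathscr F)+4\tau\delta^2.\tag{2.2}$$

For the first inequality take $\nu$ uniform on a separated set. For the second, divide $\mathscr F$ into $N$ cells of diameter at most $2\delta$. Two independent draws from $\nu$ fall in the same cell with probability at least $1/N$.

We write KL for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. For a given procedure, $P_0$ is the law of the data when $M\equiv0$. The divergence of the law of $\mathscr D_n$ under $M$ from its law under $P_0$ is $R_n(M)/(2\sigma^2)$.

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $k,a,b,K,\sigma$ and the least eigenvalue of $\int UU'd\mu$, and never on $\mathscr F$. Other dependence is shown by a subscript.

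**3. Asymptotic behavior of the minimax cost.**

THEOREM 3.1. *Suppose* A1–A3 *hold. For every $\mathscr F$ and every $n\ge2$,*

$$2\Lambda(c\log n,\mathscr F)-C\ \le\ \sigma^{-2}R_n^*(\mathscr F)-k\log n\ \le\ 2\Lambda(C\log n,\mathscr F)+C .$$

REMARK. Jensen's inequality gives $\Lambda(r\tau,\mathscr F)\le r\Lambda(\tau,\mathscr F)$ for $r\ge1$. Thus the two values of $\Lambda$ in the theorem differ by at most a constant factor.

In all proofs of this section we take $\sigma=1$, which is achieved by dividing $Y$, $M$ and $F$ by $\sigma$. The proof of Theorem 3.1 uses the following procedure and two lemmas.

Let $\nu$ be a finitely supported distribution on $\mathscr K$, and let $\delta_a$ be the point mass at the constant function $a$. Give $\theta=(\gamma,G)$ the law $\pi$ under which $\gamma$ is uniform on $\{|\gamma|\le2\}$ and, independently, $G$ has law $(\nu+\delta_a)/2$. Let $\psi$ be truncation to $[-\eta,\eta]$, where $\eta=\min\{a,a/(16b^2)\}$. Define

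$$m_t(\theta)=\psi\big(G(s_t)(x_t-\gamma'U_t)\big),\qquad W_t(\theta)=\exp\sum_{i\le t}(m_iY_i-m_i^2/2),$$

$$Z_t=\int W_t\,d\pi,\qquad d\Pi_t=Z_t^{-1}W_t\,d\pi .$$

The *$\nu$-procedure* takes for $x_t$ the least solution in $[-2,2]$ of

$$\int m_t\,d\Pi_{t-1}=0.\tag{3.1}$$

A solution exists because the left side is continuous in $x_t$, nonpositive at $-2$, and nonnegative at $2$.

Put $\Delta=\gamma-\beta$, $d_t=\Delta'U_t$, $v_t=\int|\Delta|^2d\Pi_t$ and $a_0=\eta/4$. Since $|x_t-\gamma'U_t|\le4$, we have $m_t=w_t(e_t-d_t)$ with $a_0\le w_t(\theta)\le b$. Hence (3.1) gives

$$e_t^2\le C|U_t|^2v_{t-1}.\tag{3.2}$$

We shall use repeatedly the Gibbs inequality

$$\log Z_t\ge\int\log W_t\,d\rho-\mathrm{KL}(\rho\,\|\,\pi).\tag{3.3}$$

LEMMA 3.1. *For every $\nu$ and every $M$ satisfying* A3 *with $\mathscr F=\mathscr K$, the $\nu$-procedure satisfies, for $n\ge1$,*

$$Ev_n^2\le Cn^{-2}\log^2 2n,\qquad E\log Z_n\le C,\qquad \sum_{t=0}^nEv_t\le C\log 2n .$$

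PROOF. The symbols $\xi,\xi',\xi''$ will denote variables whose exponentials have mean at most 1. Such a variable has nonpositive mean, and its positive part has second moment at most 2.

We begin with a rough bound. Given $\mathscr D_{t-1}$ and $s_t$, the mean of $Z_t/Z_{t-1}$ is $\int\exp(m_tM_t)\,d\Pi_{t-1}$. By (3.1) and Hoeffding's lemma this is at most $\exp(\eta^2M_t^2/2)\le\exp(aa_0e_t^2/8)$. Therefore

$$\log Z_t\le aa_0Q_t/8+\xi.\tag{3.4}$$

In (3.3) take $\rho$ uniform on $\{|\Delta|\le1/t,\ G\equiv a\}$, so that the divergence is at most $C\log2t$. On this set $m_i$ is within $a/t$ of $\psi(ae_i)$. The latter has the sign of $M_i$, and $a_0|e_i|\le|\psi(ae_i)|\le|M_i|$. Hence

$$m_iM_i-m_i^2/2\ge aa_0e_i^2/2-C/t.$$

Let $\bar m_i=\int m_i\,d\rho$, so that $\bar m_i^2\le2a^2(e_i^2+t^{-2})$. With $\lambda=a_0/(4a)$ and $\xi'=-\sum_{i\le t}(\lambda\bar m_i\varepsilon_i+\lambda^2\bar m_i^2/2)$, we obtain

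$$\log Z_t\ge aa_0Q_t/4-\xi'/\lambda-C\log2t .$$

Together with (3.4), this gives

$$E(Q_t^2+\log^2Z_t)\le C\log^22t.\tag{3.5}$$

Next we bound the spread of $\Pi_t$. Fix $0\le u<t$, and put $\ell=t-u$ and $T=\sum_{u<i\le t}U_i\varepsilon_i$. Since $|d_i|\le3$, A1 provides $c_1>0$ such that $E\exp(-a_0^2d_i^2/4)\le\exp(-2c_1|\Delta|^2)$. For each $\theta$, the variable

$$X(\theta)=\exp\sum_{u<i\le t}\Big\{(m_i+a_0d_i)\varepsilon_i-\tfrac12(m_i+a_0d_i)^2-\tfrac14a_0^2d_i^2+2c_1|\Delta|^2\Big\}$$

therefore has conditional mean at most 1 given $\mathscr D_u$. Expanding the exponent,

$$\log X=\log\frac{W_t}{W_u}+a_0\Delta'T+2c_1\ell|\Delta|^2+\sum_{u<i\le t}\big(-m_iM_i-a_0m_id_i-\tfrac34a_0^2d_i^2\big).$$

Because $m_i=w_i(e_i-d_i)$, each term of the last sum is at least

$$a_0^2d_i^2/4-C|e_id_i|-Ce_i^2\ge-Ce_i^2.$$

Also $a_0\Delta'T\ge-c_1\ell|\Delta|^2-C|T|^2/\ell$. Set $\xi''=\log\int X\,d\Pi_u$. Since $(W_t/W_u)\,d\Pi_u=(Z_t/Z_u)\,d\Pi_t$, Jensen's inequality yields

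$$c_1\ell v_t\le\xi''+\log(Z_u/Z_t)+C(Q_t-Q_u+|T|^2/\ell).\tag{3.6}$$

The first assertion follows on taking $u=0$ and using (3.5) and $E|T|^4\le C\ell^2$.

Let $z_t=E\log Z_t$. The products $m_tM_t$ are bounded, so (3.1) and (3.2) give

$$z_t-z_{t-1}\le E\log\int e^{m_tM_t}d\Pi_{t-1}\le CE\Big(M_t^2\int m_t^2\,d\Pi_{t-1}\Big)\le C_0Ev_{t-1}^2 .$$

The right side is summable, which proves the second assertion.

It also follows that $p_t=EQ_t-z_t+C_0\sum_{i<t}Ev_i^2$ is nondecreasing. We have $p_0=0$ and, by (3.5), $p_n\le C\log2n$. Taking expectations in (3.6) with $u=\lfloor t/2\rfloor$ gives

$$Ev_t\le Ct^{-1}(1+p_t-p_{\lfloor t/2\rfloor}).$$

On summing over $t$, each increment $p_i-p_{i-1}$ receives weight at most $C\sum_{t=i}^{2i-1}t^{-1}\le C$. This proves the third assertion. □

The next lemma shows that no procedure can avoid learning about $F$, because no procedure can avoid missing the root.

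LEMMA 3.2. *Let $M(x,s)=F(s)(x-\beta'U(s))$, where $\beta$ is uniform on the unit ball and, independently, $F$ has a finitely supported law $\nu$ on $\mathscr K$. For every procedure,*

$$I(F;\mathscr D_t\mid\beta)\ge-\log\mathscr E_{c\log t}(\nu)-C.$$

PROOF. The left side equals $I(F;(\beta,\mathscr D_t))$. Let $p_F$ be the density of $(\beta,\mathscr D_t)$ given $F$. The divergence of the posterior law of $F$ from the law proportional to $p_G^{1/2}d\nu(G)$ is nonnegative. This fact and Jensen's inequality give

$$I(F;\mathscr D_t\mid\beta)\ge-E\log\int(p_G/p_F)^{1/2}d\nu(G)\ge-\log\iint\Big(\int\sqrt{p_Fp_G}\Big)d\nu(F)\,d\nu(G).$$

It remains to show that $\int\sqrt{p_Fp_G}\le C\exp(-c\|F-G\|^2\log t)$.

Put $H=(F+G)/2$ and $\omega=(F-G)^2/8$, and let $\phi$ be the standard normal density on $R^k$. The density of $\beta$ is at most $C\phi$. Hence $\int\sqrt{p_Fp_G}\le CE_0\int q_t(\beta)\,d\beta$, where

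$$q_t(\beta)=\phi(\beta)\exp\sum_{i\le t}\big\{H(s_i)e_iY_i-\tfrac12H(s_i)^2e_i^2-\omega(s_i)e_i^2\big\}.$$

For fixed data, $q_{t-1}$ is proportional to a normal density whose inverse covariance is at most $Ct$ times the identity. Under that density $e_t=x_t-\beta'U_t$ is normal with variance at least $c|U_t|^2/t$.

A normal variable $X$ of variance $v$ satisfies $E\exp(-\omega X^2)\le(1+2\omega v)^{-1/2}$, whatever its mean. Averaging over $Y_t$ under $P_0$, we find

$$E_0\Big(\int q_t\Bigm|\mathscr D_{t-1},s_t\Big)=\int q_{t-1}\exp\{-\omega(s_t)e_t^2\}\le\Big(1-\frac{c\,\omega(s_t)|U_t|^2}{t}\Big)\int q_{t-1}.$$

Averaging over $s_t$ turns the factor into $1-c\|F-G\|^2/t$. Iteration completes the proof. □

PROOF OF THEOREM 3.1. *Upper bound.* Use the $\nu$-procedure. With $y=G(s_t)(e_t-d_t)$,

$$m_t-M_t=\{\psi(y)-y\}+(G-F)(s_t)e_t-G(s_t)d_t+\{F(s_t)e_t-M_t\}.$$

Here $|\psi(y)-y|\le y^2/\eta\le C(e_t^2+|d_t|)$. By A3, (3.2), and the independence of $s_t$ and $v_{t-1}$,

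$$E(m_t-M_t)^2\le C\big(\|G-F\|^2Ev_{t-1}+|\Delta|^2+Ev_{t-1}^2\big).$$

Moreover $2E\log W_n=R_n(M)-\sum_{t\le n}E(m_t-M_t)^2$. Apply (3.3), taking for $\rho$ the product of the uniform law on $\{|\Delta|\le n^{-1/2}\}$ and a law $\rho_1$ for $G$. By Lemma 3.1, with $\tau=C\log n$,

$$R_n(M)\le k\log n+C+2\Big\{\mathrm{KL}(\rho_1\|\nu)+\tau\int\|G-F\|^2d\rho_1(G)\Big\}.$$

Minimizing over $\rho_1$ gives

$$R_n(M)\le k\log n+C-2\log V(F),\qquad V(F)=\int e^{-\tau\|G-F\|^2}d\nu(G).\tag{3.7}$$

We choose $\nu$ by the equilibrium argument of potential theory. Let $\mathscr E^*=\exp\{-\Lambda(\tau,\mathscr F)\}$, which is positive because $\mathscr K$ is bounded. Put $p=\mathscr E^*/2$, and take $\nu$ with $(1-p)\mathscr E_\tau(\nu)\le\mathscr E^*$. For every $F\in\mathscr F$,

$$\mathscr E^*\le\mathscr E_\tau\big((1-p)\nu+p\delta_F\big)\le(1-p)\mathscr E^*+2pV(F)+p^2 .$$

Thus $V(F)\ge\mathscr E^*/4$, and (3.7) gives the upper bound.

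*Lower bound.* Fix a procedure and use the prior of Lemma 3.2, with $\nu$ supported in $\mathscr F$. Let $r_t$ be the average of $R_t(M)$ under this prior. We may suppose that $r_n<\infty$. Mutual information is at most the average divergence from any fixed law, and in particular from $P_0$. Hence, for $t\le n$,

$$r_t\ge2I(\beta;\mathscr D_t)+2I(F;\mathscr D_t\mid\beta).\tag{3.8}$$

For even $t$ let $\Gamma_t=r_t-r_{t/2}$. Some $i\in(t/2,t]$ has $Ee_i^2\le C\Gamma_t/t$. Given $\mathscr D_{i-1}$, regard $x_i$ as a function of $s_i$, and let $\hat\beta'U$ be its projection in $L^2(\mu)$ on the span of the components of $U$. By A1, $E|\hat\beta-\beta|^2\le C\Gamma_t/t$. The normal law maximizes entropy for a given second moment, so

$$2I(\beta;\mathscr D_t)\ge k\log(t/\Gamma_t)-C.$$

Let $g(t)=k\log t-2\log\mathscr E_{c\log t}(\nu)$. By (3.8) and Lemma 3.2,

$$r_t-g(t)\ge-k\log\Gamma_t-C.\tag{3.9}$$

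The derivative of $-\log\mathscr E_\tau(\nu)$ in $\tau$ lies in $[0,(b-a)^2]$. So $g$ is increasing and $g(t)-g(t/2)\le C_1$ for a constant $C_1$.

If $\Gamma_t\ge C_1$, then $r_t-g(t)\ge r_{t/2}-g(t/2)$. If $\Gamma_t<C_1$, then (3.9) bounds $r_t-g(t)$ below by a constant. Since $r_1-g(1)\ge0$, induction gives $r_t\ge g(t)-C$ for all powers of 2 up to $n$. Therefore $r_n\ge g(n)-C$. Now take the supremum over $\nu$. □

Theorem 3.1 and (2.2) give the following criterion.

COROLLARY 3.1. *Under* A1–A3, *a sequence of classes $\mathscr F_n\subset\mathscr K$ satisfies $R_n^*(\mathscr F_n)\sim k\sigma^2\log n$ if and only if $\log N(\delta,\mathscr F_n)=o(\log n)$ for every $\delta>0$. A fixed class has this property if and only if it is totally bounded in $\|\cdot\|$.*

*The exact constant.* When $\mathscr F$ is not totally bounded, averages of $F$ can still be learned at negligible cost, but its rapid oscillations cannot. The next theorem gives their price.

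THEOREM 3.2. *Suppose* A1–A3 *hold. For every $\mathscr F$,*

$$\lim_{n\to\infty}\frac{R_n^*(\mathscr F)}{\sigma^2\log n}=\kappa(\mathscr F).$$

We use two known results. The first is the van Trees inequality (Gill and Levit, 1995). Consider a smooth model with mean zero score and information matrix $\mathscr I(\beta)$, and a compactly supported $C^1$ prior density with finite information matrix $J_0$. Then every statistic $T$ and every $z\in R^k$ satisfy

$$E(T-\beta'z)^2\ge z'\{J_0+E\mathscr I(\beta)\}^{-1}z.$$

The second is the lemma of Chung (1954). If $u_t\ge0$ and $u_{t+1}\le(1-p/t)u_t+rt^{-1-j}$ for large $t$, where $p>j>0$, then $\limsup t^ju_t\le r/(p-j)$. Below, the constants and starting values in these recursions are bounded uniformly, so the conclusions are uniform too.

PROOF OF THEOREM 3.2. Write $\kappa=\kappa(\mathscr F)$, and note that $k\le\kappa\le kb^2/a^2$.

*Lower bound.* Let $F_j\in\mathscr F$ and $F_j\rightharpoonup H$. Pass to a subsequence along which the upper limit in (2.1) is a limit and $F_j^p\rightharpoonup h_p$ for every integer $p\ge0$. Weak limits preserve positivity. Applying this to polynomials with rational coefficients shows that, for almost every $s$, the $h_p(s)$ are the moments of a law $\lambda_s$ on $[a,b]$. This is the Young measure of the sequence (Valadier, 1990), and its mean is $H(s)$.

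Fix $n$ and a procedure. Give $\beta$ the density proportional to $(1-|\beta|^2)^2$ on the unit ball. Consider an auxiliary model in which $Y_t=g_te_t+\varepsilon_t$, where the unobserved slope $g_t$ is drawn afresh from $\lambda_{s_t}$. Let $r_n=E\sum_{t\le n}g_t^2e_t^2$ in this model. We claim that

$$\sup_MR_n(M)\ge r_n.\tag{3.10}$$

To see this, fix $\mathbf s\in S^n$ and $\mathbf g\in[a,b]^n$. Let $\Phi(\mathbf s,\mathbf g)$ be the mean of $\min(L,\sum g_t^2e_t^2)$ when the procedure is run with these covariates and slopes. By Scheffé's theorem, $\Phi$ is continuous in $\mathbf g$. For any bounded measurable function with this property,

$$\int\Phi\big(\mathbf s,F_j(s_1),\dots,F_j(s_n)\big)\,d\mu^n\to\iint\Phi(\mathbf s,\mathbf g)\prod_t\lambda_{s_t}(dg_t)\,d\mu^n .$$

Indeed, this holds for polynomials in $\mathbf g$ with bounded measurable coefficients, because tensor products of weakly convergent sequences converge weakly. The general case follows by Bernstein approximation and dominated convergence. Each integral on the left is at most $\sup_MR_n(M)$. Letting $L\to\infty$ proves (3.10).

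In the auxiliary model, the score of one observation $y$ with respect to $e$ is $\ell=E\{g(y-ge)\mid y\}$. The conditional law of $g$ is proportional to $\exp(gey-g^2e^2/2)\lambda_s(dg)$. Its mean is $H(s)$ at $e=0$, and the derivative of that mean in $e$ is $\operatorname{Cov}(g,gy-g^2e)$. Hence

$$|\ell-H(s)y|\le C|e|(1+y^2)\qquad\text{for }|e|\le1.$$

For all $e$, Jensen's inequality gives $E\ell^2\le b^2$. Together these show that $E\ell^2\le H(s)^2+C|e|$.

The scores of successive observations are martingale differences, and $E\sum_{i<t}|e_i|\le(tr_n)^{1/2}/a$. So the sum of the prior information and the mean information in $\mathscr D_{t-1}$ is at most

$$tA(H)+C\{1+(tr_n)^{1/2}\}I_k,$$

where $I_k$ is the identity matrix. We may suppose that $r_n\le\kappa\log n$, since otherwise there is nothing to prove. For $\log^2n\le t\le n$, the last matrix is then at most $(1+o(1))tA(H)$, uniformly over procedures.

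For each $s$, apply the van Trees inequality to the level that would be chosen if $s_t=s$, with $z=U(s)$. Multiply by $h_2(s)$, integrate over $s$, and sum over these $t$. The result is

$$r_n\ge(1-o(1))\operatorname{tr}\Big(A(H)^{-1}\int h_2UU'\,d\mu\Big)\log n .$$

Since $A(F_j)\to\int h_2UU'd\mu$, the lower bound follows from (3.10) and (2.1).

*Upper bound.* We select a weight in a pilot stage, run (1.1) with it, and abandon the recursion if a monitoring statistic becomes large. Call the $\delta_a$-procedure the *reserve procedure*. By (3.7), its cost is at most $C\log n$ for every $M$. Fix $0<\delta<1/6$, $L\ge1$ and $p>0$.

(i) *A finite list of weights.* Let $|z|_F^2=z'A(F)z$ and $B=\int HFUU'd\mu$. Call $H\in\mathscr K$ *suitable* for $F$ if

$$\operatorname{tr}\big(A(F)A(H)^{-1}\big)\le\kappa+\delta,\qquad |A(H)^{-1}Bz-z|_F\le\delta|z|_F\quad\text{for all }z .$$

Let $\varphi_1,\varphi_2,\dots$ be the indicators of a countable algebra generating $\mathscr S$. With functions identified up to null sets, the metric

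$$\operatorname{dist}(F,H)=\sum_l2^{-l}\Big|\int\varphi_l(F-H)\,d\mu\Big|$$

induces the weak topology on $\mathscr K$ and makes it compact.

Each $H\in\mathscr K$ has a radius $r_H>0$ such that $H$ is suitable for all $F\in\mathscr F$ with $\operatorname{dist}(F,H)<r_H$. Otherwise $H$ would be unsuitable along a sequence $F_j\rightharpoonup H$. This is impossible by (2.1) and the convergence of the corresponding matrices $B$ to $A(H)$. Choose a finite set $\mathscr H$ such that the balls of radii $r_H/2$ about its members cover $\mathscr K$.

(ii) *The pilot stage.* Run the reserve procedure for $n_0$ steps and put $\tilde\beta=\int\gamma\,d\Pi_{n_0}$. By Lemma 3.1, $E|\tilde\beta-\beta|^2\le Cn_0^{-1}\log2n_0$. For $n_0$ further steps use $x_i=\tilde\beta'U_i+n_0^{-1/4}$, and form

$$\hat c_l=n_0^{-3/4}\sum\varphi_l(s_i)Y_i$$

from these steps. By A3,

$$E\Big|\hat c_l-\int\varphi_lF\,d\mu\Big|\le C\big(n_0^{-1/4}+n_0^{1/4}E|\tilde\beta-\beta|\big)\to0$$

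as $n_0\to\infty$, uniformly in $l$ and $M$.

Use the $\hat c_l$ to estimate $\operatorname{dist}(F,H)$. Select the $H\in\mathscr H$ for which the estimated distance minus $r_H/2$ is least. It is suitable whenever all the estimates err by less than $\min_{\mathscr H}r_H/4$. We may therefore fix $n_0$, independently of $n$ and $M$, so that the selected weight is unsuitable with probability at most $p$. The pilot stage costs at most $Cn_0$. From now on we condition on it and restart the clock.

(iii) *The recursion.* Consider (1.1) with $\beta_1=0$, $h=H$ and $D=A(H)^{-1}$. Put $\Delta_t=\beta_t-\beta$ and $V_t=|\Delta_t|_H^2$. We have

$$H(s_t)M_te_t\ge(a/b)H(s_t)^2e_t^2,\qquad |\Delta_{t+1}-\Delta_t|\le C(|\Delta_t|+|\varepsilon_t|)/t.$$

For each integer $q\ge1$, Taylor's formula then gives

$$E(V_{t+1}^q\mid\mathscr D_{t-1})\le\Big(1-\frac{2qa}{bt}+\frac{C_q}{t^2}\Big)V_t^q+C_q\big(t^{-2}V_t^{q-1}+t^{-2q}\big).\tag{3.11}$$

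The case $q=1$ shows that $(1+V_t)/\prod_{i<t}(1+Ci^{-2})$ is a supermartingale. Hence

$$P\big(\sup_t|\beta_t|>L\big)\le C/L.\tag{3.12}$$

Fix $q$ with $2qa/b\ge3$. Since $V^{q-1}\le1+V^q$, Chung's lemma and (3.11) give $EV_t^q\le C/t$. A second application, with $q+1$ in place of $q$, gives $EV_t^{q+1}\le C/t^2$. Consequently, with $u_t=E|\Delta_t|_F^2$,

$$E|\Delta_t|^3\le\zeta u_t+C_\zeta t^{-2}\qquad\text{for every }\zeta>0.\tag{3.13}$$

Now suppose that $H$ is suitable. By A3, the conditional mean of $H(s_t)M_tU_t$ is $B\Delta_t+O(|\Delta_t|^2)$. Therefore

$$u_{t+1}\le\Big(1-\frac{2(1-\delta)}t+\frac C{t^2}\Big)u_t+\frac Ct E|\Delta_t|^3+\frac{\kappa+\delta}{t^2}.$$

By (3.13) and Chung's lemma, $\limsup tu_t\le(\kappa+\delta)/(1-3\delta)$. Also $EM_t^2\le u_t+CE|\Delta_t|^3$. So, for suitable $H$, the cost of $n$ steps of the recursion is at most

$$(\kappa+C\delta)\log n+C_\delta.\tag{3.14}$$

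(iv) *The monitor.* Let $\tilde Z_t$ be the average, over $\gamma$ uniform on $\{|\gamma|\le2\}$, of

$$\exp\sum_{i\le t}(\tilde m_iY_i-\tilde m_i^2/2),\qquad \tilde m_i=a(x_i-\gamma'U_i).$$

Raise an alarm at the first $t\le n$ for which $\tilde Z_t>n^L$ or $|\beta_{t+1}|>L$. After an alarm, start the reserve procedure afresh. Let $T$ be the time of the alarm, or $n$ if there is none.

We first bound the cost for arbitrary $H$. Since $\tilde mY-\tilde m^2/2\le Y^2/2$, we have $\log\tilde Z_T\le L\log n+Y_T^2/2$. Also

$$EY_T^2\le CL^2+2E\max_{t\le n}\varepsilon_t^2\le C(L^2+\log n).$$

Apply the Gibbs inequality with the uniform law on $\{|\gamma-\beta|\le n^{-1/2}\}$. Optional stopping and $ae_iM_i\ge a^2e_i^2$ give

$$E\log\tilde Z_T\ge a^2EQ_T/2-C\log n.$$

Thus the cost, including that of the reserve procedure, is at most $CL^2\log n$.

Now let $H$ be suitable. For the uninterrupted recursion, let $\Omega_n$ be the event $\max_{t\le n}\tilde Z_t>n^L$. Under $P_0$, $\tilde Z_t$ is a martingale of mean 1, so $P_0(\Omega_n)\le n^{-L}$. By (3.14), the divergence from $P_0$ is at most $C\log n$ for large $n$. The data processing inequality gives

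$$P(\Omega_n)\,L\log n\le C\log n+\log2.$$

With (3.12), the probability of an alarm is at most $C/L$. The reserve procedure therefore adds at most $(C/L)\log n$ to (3.14).

Combining the two cases,

$$\limsup_{n\to\infty}R_n^*(\mathscr F)/\log n\le\kappa+C\delta+C/L+CpL^2 .$$

Let $p\to0$, then $L\to\infty$, then $\delta\to0$. □

**4. Particular classes.**

COROLLARY 4.1. *Under* A1–A3, *every class satisfies*

$$k\le\kappa(\mathscr F)\le k\,\frac{(a+b)^2}{4ab}.$$

*If $\mu$ is nonatomic, the upper value is attained by $\mathscr F=\mathscr K$.*

PROOF. Put $K_0=(a+b)^2/(4ab)$. Constant sequences in (2.1) give the first inequality. If $F_j\rightharpoonup H$, then

$$F_j^2\le(a+b)F_j-ab\rightharpoonup(a+b)H-ab\le K_0H^2,$$

which gives the second.

If $\mu$ is nonatomic, take independent sets of measure $a/(a+b)$. Let $F_j$ equal $b$ on the $j$th set and $a$ elsewhere. Then $F_j\rightharpoonup2ab/(a+b)$ and $F_j^2\rightharpoonup ab$, so the traces in (2.1) tend to $kK_0$. □

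REMARK. The number $K_0$ is the Kantorovich ratio, which also bounds the loss from using wrong weights in a weighted mean (Tukey, 1948). Corollary 4.1 shows that, for unrestricted slopes, no sequential experimentation reduces it.

For the remaining examples let $\mu$ be Lebesgue measure on $[0,1]^d$, and suppose that $|U|$ is bounded away from 0. The norm $\|\cdot\|$ is then equivalent to the $L^2$ norm.

(1) *Smooth slopes.* Let $\mathscr F$ consist of the members of $\mathscr K$ whose Hölder norm of order $\alpha>0$ is at most a fixed number exceeding $b$. Then $\log N(\delta,\mathscr F)\asymp\delta^{-d/\alpha}$ as $\delta\to0$ (Kolmogorov and Tikhomirov, 1959; Clements, 1963). Take $\delta=\tau^{-\alpha/(2\alpha+d)}$ in (2.2). Theorem 3.1 gives

$$R_n^*(\mathscr F)-k\sigma^2\log n\asymp(\log n)^{d/(2\alpha+d)}.$$

This is the order of the cumulative risk of nonparametric regression with $\log n$ observations.

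(2) *Strata.* Divide $S$ into $m_n$ sets of equal measure, and let $\mathscr F_n$ consist of the members of $\mathscr K$ that are constant on each. For each sufficiently small $\delta$, the volume and Varshamov–Gilbert bounds give $\log N(\delta,\mathscr F_n)\asymp m_n$. By Corollary 3.1, the cost $(1+o(1))k\sigma^2\log n$ can be guaranteed if and only if $m_n=o(\log n)$. Thus $\log n$ strata are already too many, although each is seen about $n/\log n$ times.

(3) *An unknown frequency.* Let $d=1$ and $F_j(s)=F_0(1+r\cos2\pi js)$ for $j\ge1$. Here $F_0$ and $r>0$ are known constants for which these functions lie in $\mathscr K$. As $j\to\infty$, we have $F_j\rightharpoonup F_0$ and $F_j^2\rightharpoonup F_0^2(1+r^2/2)$. A weakly convergent sequence in this class either is eventually constant or has frequencies tending to infinity. If the frequency is unrestricted, Theorem 3.2 therefore gives

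$$R_n^*(\mathscr F)\sim k(1+r^2/2)\,\sigma^2\log n .$$

The $F_j$ are uniformly separated. If it is known that $j\le J_n$, Corollary 3.1 shows that the leading constant returns to $k$ if and only if $J_n=n^{o(1)}$.
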